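# A Sharp Finite-Time Analysis of Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning, agents that see only their own rewards can learn the optimal Q-function of the average reward by mixing their Q-tables over a network. Lim and Lee (2024) bounded the sample complexity of this algorithm and left open whether the single-agent rate can be matched. We show that it can, and we determine the cost of the network. With $H=1/(1-\gamma)$, the unmodified algorithm reaches sup-norm error $\epsilon$ after

$$
\tilde{\mathcal O}\left(\frac{H^4}{d_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{d_{\min}}+\frac{H\big(d_{\max}\Gamma(\infty)+\Gamma(t_{\rm mix})\big)}{d_{\min}\epsilon}\right)
$$

Markovian samples. Here $\Gamma(b)=\tilde{\mathcal O}(H\min\{b,1/(1-\sigma_2(W))\})$ is an explicit function of the mixing matrix $W$. For rewards in $[0,1]$, the second term improves to $t_{\rm mix}/d_{\min}$. For every lazy $W$, both network terms are necessary up to logarithmic factors. Under i.i.d. sampling and for small $\epsilon$, we identify the network term up to a universal constant.

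## 1 Introduction

Multi-agent reinforcement learning studies several agents that act in one environment. In its distributed form, the agents observe a common trajectory, receive private rewards, and communicate only with their neighbours. The basic value-based method for this setting adds a consensus step to Q-learning (Kar et al., 2013).

Lim and Lee (2024) analyzed the tabular, constant step-size form of this method. Their sample complexity under Markovian observations is

$$
\tilde{\mathcal O}\left(\frac{H^6t_{\rm mix}d_{\max}^2}{d_{\min}^4\epsilon^2}+\frac{H^4d_{\max}\sqrt{|\mathcal S||\mathcal A|}}{d_{\min}^3(1-\sigma_2(W))\epsilon}\right).\tag{1}
$$

Here $d_{\min}$ and $d_{\max}$ are the extreme stationary state-action probabilities, and $t_{\rm mix}$ is the mixing time of the trajectory. The leading term for a single agent is only $H^4/(d_{\min}\epsilon^2)$, so it is natural to ask how much of the difference is due to the network. Our contributions are the following.

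1. We prove that the same algorithm attains the single-agent rate plus two additive network terms (Theorem 4.1 and Corollary 4.2). This improves both terms of (1).
2. Under i.i.d. sampling, we show that the worst-case network term is of exact order $\frac{d_{\max}}{d_{\min}}\frac{H\Gamma_*}{\epsilon}\log\frac H\epsilon$ (Corollary 3.6 and Theorem 3.7). The quantity $\Gamma_*$ is built from row norms of the fundamental matrix of $W$.
3. Under Markovian sampling, we show that the further term $H\Gamma(t_{\rm mix})/(d_{\min}\epsilon)$ is necessary (Theorem 4.3). For one agent, slow mixing costs only a burn-in period. In a network it also multiplies $1/\epsilon$.

**Related Works:**

Kar et al. (2013) proved asymptotic convergence of QD-learning, which uses two time scales. Heredia et al. (2020) and Zeng et al. (2022) gave finite-time bounds with linear function approximation, under conditions that can fail for tabular problems. Wang et al. (2022) obtained the leading term $H^5/(d_{\min}\epsilon^2)$ for an adapt-then-combine variant.

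For a single agent, Li et al. (2024) proved the bound $\tilde{\mathcal O}(H^4/(d_{\min}\epsilon^2)+Ht_{\rm mix}/d_{\min})$ and showed that Q-learning cannot avoid $H^4$. Peng (2026) replaced the second term by a hitting time. Our treatment of the single-agent error uses ideas from these works, and we claim no novelty for that rate.

Maity et al. (2026) consider networked agents with a common reward and independent synchronous samples, which is a different problem. Wang, Yang and Su (2024) show that heterogeneity slows down federated Q-learning. In decentralized optimization, a bias of order $\alpha/(1-\sigma_2(W))$ at step-size $\alpha$ is classical (Yuan et al., 2016), and Vogels et al. (2022) argue that the spectral gap alone describes the effect of topology poorly.

## 2 Preliminaries

### 2.1 Multi Agent MDP

There are $N\ge2$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ and $Pf(x)=\sum_{s'}P(s'\mid x)f(s')$. Agent $i$ has the reward function $r^i(x,s')$, normalized so that $|r^i|\le1$. With $r^{\rm avg}=\frac1N\sum_ir^i$, the target is the solution of

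$$
Q^*(x)=\sum_{s'}P(s'\mid x)\big(r^{\rm avg}(x,s')+\gamma V^*(s')\big),\qquad V^*(s)=\max_aQ^*(s,a).
$$

### 2.2 Distributed Q-learning

At time $k$, all agents observe $o_k=(x_k,s_k')$. Writing $V_k^i(s)=\max_aQ_k^i(s,a)$, agent $i$ computes

$$
Q^i_{k+1}(x)=\sum_jW_{ij}Q_k^j(x)+\alpha\mathbb 1\{x_k=x\}\big(r^i(o_k)+\gamma V_k^i(s_k')-Q_k^i(x)\big),\tag{2}
$$

where $\alpha\in(0,1]$. The update and the following assumption are those of Lim and Lee.

**Assumption 2.1.** The matrix $W$ is symmetric and stochastic, its positive entries define a connected graph, and $w:=\min_iW_{ii}>0$.

Under this assumption, the second largest singular value $\sigma:=\sigma_2(W)$ is less than one. We call $W$ *lazy* if $w\ge1/2$, as holds for lazy Metropolis weights. A lazy $W$ has all its eigenvalues in $[0,1]$.

### 2.3 Network quantities

Let $J=\mathbf 1\mathbf 1^\top/N$, and let $Z=\sum_{t\ge0}(W^t-J)$ be the fundamental matrix. For $b\in\{1,2,\dots,\infty\}$, define

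$$
\rho_i(t)=\|e_i^\top(W^t-J)\|_1,\qquad \tau_i(b)=\sum_{t<b}\rho_i(t),\qquad z_i=\|e_i^\top Z\|_1 .
$$

Quantities of this kind are classical measures of mixing (Aldous and Fill, 2002, Chapter 4). For a nonnegative $f\in\mathbb R^N$, put

$$
\langle f\rangle=\frac HN\sum_if_i+\max_if_i,\qquad\text{and set}\qquad \Gamma(b)=\langle\tau(b)\rangle,\quad \Gamma_*=\langle z\rangle .
$$

The horizon multiplies only the average over agents, not the worst agent.

**Lemma 2.2.** (a) We have $\Gamma_*\le\Gamma(\infty)$, $\Gamma(jb)\le j\Gamma(b)$ for integers $j\ge1$, and

$$
\tau_i(b)\le\min\Big\{2b,\ \frac{3+\log N}{1-\sigma}\Big\}.
$$

(b) If $W$ is lazy, then $\Gamma(\infty)\le\Lambda\Gamma_*$, where $\Lambda=C\log^2\frac{2N}{1-\sigma}$ and $C$ is universal.

See Appendix C.1 for the proof.

## 3 Error Analysis: i.i.d. observation model

In this section the $o_k$ are independent, with $x_k\sim d$ and $s_k'\sim P(\cdot\mid x_k)$. We assume $d_{\min}=\min_xd(x)>0$ and write $d_{\max}=\max_xd(x)$.

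### 3.1 Matrix notations

Let $\mathbf Q_k(x)$, $\mathbf V_k(s)$ and $\mathbf r(o)$ be the vectors in $\mathbb R^N$ that collect the agents' values. Then (2) reads

$$
\mathbf Q_{k+1}(x)=W\mathbf Q_k(x)+\alpha\mathbb 1\{x_k=x\}\big(\mathbf r(o_k)+\gamma\mathbf V_k(s_k')-\mathbf Q_k(x)\big).\tag{3}
$$

Fix a number of samples $T$, a confidence parameter $\delta\in(0,1)$, and a free parameter $\kappa\ge1$. In this section $m=1$. We keep the symbol $m$ because Section 4 uses the same statements with a larger value. Define

$$
L=\log\frac{12NmT|\mathcal S||\mathcal A|}{\delta},\qquad
\Theta_k=2H\exp\left(-\frac{d_{\min}k}{4H(1/\alpha+6mL)}\right),
$$

$$
G_\kappa=4d_{\max}\Gamma_*+\frac{2d_{\max}\Gamma(\infty)}{\kappa}+14\kappa L\,\Gamma(m).
$$

All tables start from zero unless stated otherwise.

### 3.2 Distributed Q-learning: Error analysis

Let $Q_k^{\rm avg}=\frac1N\sum_iQ_k^i$. Let $Q_k^c$ be *centralized* Q-learning, that is, single-agent Q-learning with reward $r^{\rm avg}$, run from zero with the same step-size and observations. We split the error as

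$$
Q_k^i-Q^*=\underbrace{Q_k^i-Q_k^{\rm avg}}_{\text{consensus error}}+\underbrace{(Q_k^{\rm avg}-Q_k^c)+(Q_k^c-Q^*)}_{\text{optimality error}}.\tag{4}
$$

The division into consensus and optimality errors follows Kar et al. and Lim and Lee. Inserting $Q_k^c$ isolates the effect of the network, which can then be bounded path by path.

### 3.3 Analysis of Consensus Error

We track each agent separately through $D_i=\max_{k\le T}\|Q_k^i-Q_k^{\rm avg}\|_\infty$. Define

$$
U_i=\alpha\max_{k\le T,\,x}\Big|\sum_{j<k}\mathbb 1\{x_j=x\}\,e_i^\top(W^{k-1-j}-J)\mathbf r(o_j)\Big|,\qquad
B_i=\alpha\max_{k\le T,\,x}\sum_{j<k}\mathbb 1\{x_j=x\}\rho_i(k-1-j).
$$

Neither quantity involves the iterates or the horizon.

**Lemma 3.1.** On any observation sequence with $\max_jB_j\le1/4$, we have $D_i\le U_i+4B_i\max_jU_j$ for every $i$.

**Theorem 3.2.** If $\alpha G_\kappa\le1/(4\kappa)$, then $\langle D\rangle\le\alpha G_\kappa$ with probability at least $1-\delta/2$.

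These are proved in Appendices C.2 and C.3. A TD error can be of order $H$, but all agents see the same transition. Its large part is therefore common to them and is annihilated by $W^t-J$.

### 3.4 Analysis of Optimality Error

The averaged iterate is perturbed only by the average disagreement.

**Lemma 3.3.** On any observation sequence, $\|Q_k^{\rm avg}-Q_k^c\|_\infty\le\frac HN\sum_iD_i$ for all $k\le T$.

We also need the single-agent rate in a form that holds for every small step-size and has an explicit transient.

**Proposition 3.4.** If $\alpha\le1/(4H^2L)$, then with probability at least $1-\delta/2$,

$$
\|Q_k^c-Q^*\|_\infty\le\Theta_k+12\sqrt{\alpha LH^3}\qquad\text{for all }k\le T.
$$

Appendices C.4 and D.1 contain the proofs.

### 3.5 Final error

**Theorem 3.5.** Let $\|Q_0^i\|_\infty\le H$ for all $i$, and let $\alpha\le\min\{w,\frac1{4H^2L},\frac1{4\kappa G_\kappa}\}$. With probability at least $1-\delta$, for all $k\le T$,

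$$
\max_i\|Q_k^i-Q^*\|_\infty\le2\Theta_k+12\sqrt{\alpha LH^3}+\alpha G_\kappa .\tag{5}
$$

The expected error is at most the right side plus $2H\delta$. If the tables start from zero, the high-probability statement holds without the condition $\alpha\le w$.

For a target accuracy $\epsilon$, we choose

$$
\frac1\alpha=\frac{576H^3L}{\epsilon^2}+\frac{4G_\kappa}{\epsilon}.\tag{6}
$$

**Corollary 3.6.** Let $\epsilon\in(0,1]$ and use (6) with $\kappa=1$. Then $\max_i\|Q_T^i-Q^*\|_\infty\le\epsilon$ with probability at least $1-\delta$, provided that

$$
T\ge C\left(\frac{H^4L}{d_{\min}\epsilon^2}+\frac{d_{\max}}{d_{\min}}\frac{H\Gamma(\infty)}{\epsilon}\right)\log\frac{16H}{\epsilon}.
$$

If $W$ is lazy and $\epsilon\le1/\Lambda$, the choice $\kappa=\Lambda$ gives the same conclusion with $\Gamma_*$ in place of $\Gamma(\infty)$.

We now turn to the converse. Fix a transition kernel, a sampling scheme and $W$. Call $(\alpha,T)$ *$\epsilon$-accurate* if the zero-initialized algorithm satisfies $\mathbb E\max_i\|Q_T^i-Q^*\|_\infty\le\epsilon$ for all local rewards bounded by one. The step-size may thus depend on everything except the rewards.

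**Theorem 3.7.** Let $W$ satisfy Assumption 2.1, and let $\gamma\ge1/2$ and $\epsilon\le1/8$. Consider one state and any action distribution $d$ in which at least $N$ actions have probability $d_{\max}$. Every $\epsilon$-accurate pair with $\alpha d_{\max}\le w$ satisfies

$$
T\ge\frac1{32}\,\frac{d_{\max}}{d_{\min}}\frac{H\Gamma_*}{\epsilon}\log\frac H\epsilon .
$$

These three results are proved in Appendices D.2–D.4. For lazy $W$, the restriction $\alpha d_{\max}\le w$ holds for all $\alpha\le1$. The hypothesis on $d$ holds, for example, when each agent chooses uniformly between two actions. Thus, for every lazy $W$ and $\epsilon\le\min\{1/8,1/\Lambda\}$, the network term of Corollary 3.6 is attained up to a universal constant, including its logarithm.

## 4 Error Analysis: Markovian observation model

Now the observations come from one trajectory under a behavior policy $\beta$, so that $s_{k+1}=s_k'$ and $a_{k+1}\sim\beta(\cdot\mid s_{k+1})$. The initial distribution is arbitrary. We assume that the chain $(x_k)$ is irreducible and aperiodic, with stationary distribution $d$. Let $t_{\rm mix}$ be the least $t\ge1$ at which its law is within total variation distance $1/4$ of $d$ from every starting pair.

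The new feature is that visits to one pair can come in bursts. During a burst, the local rewards pull the tables apart at a rate that can be much larger than $\alpha d(x)$. The term $\Gamma(m)$ in $G_\kappa$ measures this effect.

**Theorem 4.1.** Set $m=1+t_{\rm mix}\lceil\log_2(2T/d_{\min})\rceil$. Then Theorem 3.2, Proposition 3.4 and Theorem 3.5 hold in the Markovian model. In particular, under the conditions of Theorem 3.5 with $\kappa=1$, with probability at least $1-\delta$ and for all $k\le T$,

$$
\max_i\|Q_k^i-Q^*\|_\infty\le4H\exp\left(-\frac{d_{\min}k}{4H(1/\alpha+6mL)}\right)+12\sqrt{\alpha LH^3}+\alpha\big(6d_{\max}\Gamma(\infty)+14L\,\Gamma(m)\big).
$$

**Corollary 4.2.** For $\epsilon\in(0,1]$ and a suitable constant step-size, every agent has error at most $\epsilon$ with probability at least $1-\delta$ after

$$
\tilde{\mathcal O}\left(\frac{H^4}{d_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{d_{\min}}+\frac{H\big(d_{\max}\Gamma(\infty)+\Gamma(t_{\rm mix})\big)}{d_{\min}\epsilon}\right)\tag{7}
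$$

samples. If the rewards lie in $[0,1]$, the second term can be replaced by $t_{\rm mix}/d_{\min}$.

The last assertion combines our comparison with a theorem of Peng (2026).

The instance in Theorem 3.7 is also a Markovian instance with $t_{\rm mix}=1$. By Lemma 2.2(b), the term containing $d_{\max}\Gamma(\infty)$ is therefore necessary for lazy $W$, up to the factor $\Lambda$. The next theorem treats the remaining network term.

**Theorem 4.3.** Let $W$ be lazy, $\gamma\ge1/2$ and $\epsilon\le1/48$. For all integers $n,b\ge1$ and all $p_0\in(0,1/3]$, there are a transition kernel and a behavior policy, on $n$ states and three actions, with

$$
d_{\min}=\frac{p_0}n,\qquad d_{\max}\le\frac1{2n},\qquad t_{\rm mix}\le10b,
$$

and with the following property. For the stationary trajectory, every $\epsilon$-accurate pair satisfies

$$
T\ge\frac{c}{\log^3(2Nb)}\,\frac{H\,\Gamma(b)}{d_{\min}\epsilon}\log\frac H\epsilon ,
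$$

where $c>0$ is universal.

Here $\Gamma(t_{\rm mix})\le10\Gamma(b)$. Since $d_{\max}$ can be made arbitrarily small, this obstruction is separate from that of Theorem 3.7. All proofs for this section are in Appendix E.

## 5 Discussion

| | Algorithm | $\epsilon^{-2}$ term | Network term |
|---|---|---|---|
| This paper | update (2) | $\frac{H^4}{d_{\min}\epsilon^2}$ | $\frac{H(d_{\max}\Gamma(\infty)+\Gamma(t_{\rm mix}))}{d_{\min}\epsilon}$, with lower bounds |
| Lim and Lee (2024) | update (2) | $\frac{H^6t_{\rm mix}d_{\max}^2}{d_{\min}^4\epsilon^2}$ | $\frac{H^4d_{\max}\sqrt{\lvert\mathcal S\rvert\lvert\mathcal A\rvert}}{d_{\min}^3(1-\sigma)\epsilon}$ |
| Wang et al. (2022) | adapt-then-combine | $\frac{H^5}{d_{\min}\epsilon^2}$ | not compared |
| Li et al. (2024), Peng (2026) | single agent | $\frac{H^4}{d_{\min}\epsilon^2}$ | none |

*Table 1: Markovian sample complexities, without logarithms and burn-in terms. The third row is as reported by Lim and Lee.*

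In spectral terms, Lemma 2.2 bounds our network term by

$$
\tilde{\mathcal O}\left(\frac{H^2}{d_{\min}\epsilon}\Big(\frac{d_{\max}}{1-\sigma}+\min\Big\{t_{\rm mix},\frac1{1-\sigma}\Big\}\Big)\right).
$$

Under uniform i.i.d. sampling, the network term of Corollary 3.6 is $\tilde{\mathcal O}(H^2/((1-\sigma)\epsilon))$, whatever the size of the table. In general, the network terms in (7) are dominated by the first term once $\epsilon\le H^3/(d_{\max}\Gamma(\infty)+\Gamma(t_{\rm mix}))$.

Both lower bounds come from overestimation, a known weakness of Q-learning (Thrun and Schwartz, 1993). Each agent overrates the actions that pay it well and bootstraps from them. These errors share a sign, so averaging does not cancel them, and the Bellman recursion amplifies their mean by $H$. In Theorem 3.7 this happens with no transition noise at all.

Our high-probability bounds from zero initialization also cover the adapt-then-combine ordering, in which $W$ is applied after the TD step. There $W^{k-1-j}$ becomes $W^{k-j}$ in Section 3.3. The proofs are otherwise unchanged, because $\rho_i(t+1)\le\rho_i(t)$ and $\sum_{t<k}(W^{t+1}-J)=Z(W-W^{k+1})$. That ordering therefore also attains $H^4$.

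The lower bounds concern update (2) with a constant step-size and zero initialization. They do not apply to all decentralized algorithms. For lower bounds on the network-free terms, and the parameter ranges in which they hold, see Li et al. (2024) and Peng (2026).

## 6 Conclusion

Distributed Q-learning has the same leading sample complexity as single-agent Q-learning. The network adds two terms of order $1/\epsilon$, one due to long-run visit frequencies and one due to bursts. Both are necessary, up to logarithms, for every lazy mixing matrix. It remains open to remove the logarithmic gap in the burst term and to find the corresponding costs for decreasing step-sizes.

## A Appendix: Notations and Organization

**Notations:** $C$ and $c$ are universal positive constants. The symbol $\tilde{\mathcal O}$ hides logarithms of the problem parameters, $1/\epsilon$ and $1/\delta$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. We write $\mathcal F_j$ for the $\sigma$-field generated by $o_0,\dots,o_{j-1}$.

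**Organization:** The upper bounds in Appendices B–D are proved for general $m$. They use only two properties of the observations:

- **(P1)** For each $x$, the next states at successive visits to $x$ are i.i.d. with law $P(\cdot\mid x)$.
- **(P2)** For all $j\ge m-1$ and all $x$, $\ |\mathbb P(x_j=x\mid\mathcal F_{j-m+1})-d(x)|\le d_{\min}/(2T)$. Given $\mathcal F_j$ and $x_j$, the state $s_j'$ has law $P(\cdot\mid x_j)$.

The i.i.d. model satisfies both with $m=1$. Appendix E verifies them for the Markovian model.

## B Appendix: Technical details

We use Bernstein's inequality for martingales (Freedman, 1975). Suppose the increments are bounded by $R$ and their conditional variances sum to at most $v$. Then the sum has absolute value at most $\sqrt{2vL}+\frac23RL$ with probability at least $1-2e^{-L}$.

**Lemma B.1.** Fix $x$, $k\le T$, and deterministic functions $f_j:\mathcal S\to\mathbb R$ with $|f_j|\le b_j\le\bar b$. With probability at least $1-2me^{-L}$,

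$$
\Big|\sum_{j<k}\big(\mathbb 1\{x_j=x\}f_j(s_j')-d(x)Pf_j(x)\big)\Big|\le\sqrt{3mL\bar b\,d(x)\textstyle\sum_jb_j}+4\bar bmL .
$$

*Proof.* We split time into residue classes, as in Qu and Wierman (2020). The indices $j<m-1$ contribute at most $2\bar b(m-1)$.

For the other indices, put $X_j=\mathbb 1\{x_j=x\}f_j(s_j')$. By (P2), replacing $d(x)Pf_j(x)$ with $\mathbb E[X_j\mid\mathcal F_{j-m+1}]$ changes the sum by at most $\bar b/2$. Within one class modulo $m$, the variables $X_j-\mathbb E[X_j\mid\mathcal F_{j-m+1}]$ are martingale differences. They are bounded by $2\bar b$ and have conditional variances at most $\frac32d(x)\bar bb_j$.

Apply Bernstein's inequality to each class and add the bounds using Cauchy–Schwarz. This gives the stated square root plus $\frac43\bar bmL$. Since $L\ge1$, the terms outside the square root total at most $4\bar bmL$. ∎

The effect of the initial condition is controlled by the table $y_k$ defined by $y_0\equiv H$ and

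$$
y_{k+1}(x_k)=(1-\alpha)y_k(x_k)+\alpha\gamma\|y_k\|_\infty,\qquad y_{k+1}(x)=y_k(x)\quad(x\ne x_k).
$$

**Lemma B.2.** With probability at least $1-2mT|\mathcal S||\mathcal A|e^{-L}$, we have $\|y_k\|_\infty\le\Theta_k$ for all $k\le T$.

*Proof.* Divide time into blocks of length $n_0=\lceil(2/\alpha+11mL)/d_{\min}\rceil$. Apply Lemma B.1 with $f_j=1$ on a block and $f_j=0$ elsewhere. With the stated probability, every $x$ is visited at least $d(x)n_0/2-\frac{11}2mL\ge1/\alpha$ times in every complete block.

The norm $\|y_k\|_\infty$ is nonincreasing. If it equals $Y$ at the start of a block, each entry at the end of the block is at most

$$
\gamma Y+e^{-1}(1-\gamma)Y\le\big(1-\tfrac1{2H}\big)Y.
$$

Hence $\|y_k\|_\infty\le He^{1/2}e^{-k/(2Hn_0)}$. The claim follows from $n_0\le(2/\alpha+12mL)/d_{\min}$. ∎

The next lemma shows that $\Gamma(b)$ can be detected using single reward vectors. Define

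$$
\Xi(b)=\max_{\|u\|_\infty\le1}\frac1N\sum_{t<b}u^\top(W^t-J)u .
$$

**Lemma B.3.** If $W$ is lazy and $b<\infty$, then $\Gamma(b)\le C\log^3(2Nb)\big(H\,\Xi(b)+\sum_{t<b}\sigma^t\big)$.

*Proof.* We have $\sum_{t<b}\sigma^t\ge(1-e^{-1})\min\{b,1/(1-\sigma)\}$, so Lemma 2.2(a) handles $\max_i\tau_i(b)$. It remains to bound the average of the $\tau_i(b)$.

Fix $t<b$. Let $M=W^t-J\succeq0$ and $\xi(t)=\max_{\|u\|_\infty\le1}u^\top Mu/N$. The quadratic form $u^\top(W^t-J)u$ is nonnegative and nonincreasing in $t$, so $\xi(t)\le\Xi(b)/(t+1)$.

Nesterov's (1998) $\pi/2$ theorem, in its dual form, states that for $M\succeq0$ there is a diagonal matrix $F\succeq M$ with $\operatorname{tr}F\le\frac\pi2\max_{u\in\{\pm1\}^N}u^\top Mu$. The set $S=\{i:F_{ii}>1/2\}$ therefore has at most $4N\xi(t)$ elements. If $\Pi$ is the coordinate projection onto the complement of $S$, then $\|\Pi M\Pi\|_2\le1/2$. For $n\ge1$, telescoping gives

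$$
W^{tn}-J=M^n=(\Pi M\Pi)^n+\sum_{j=0}^n(\Pi M)^j(I-\Pi)M^{n-j}.\tag{8}
$$

If a vector $f$ has zero sum, then so does $M\Pi f$, and

$$
\|M\Pi f\|_1\le\|\Pi f\|_1+|\mathbf 1^\top\Pi f|\le\|\Pi f\|_1+\|(I-\Pi)f\|_1=\|f\|_1 .
$$

The columns of $M$ have zero sum and $\ell_1$ norm at most 2. It follows that each column of $(\Pi M)^j$ has $\ell_1$ norm at most 2, and the same is true of each row of $M^{n-j}$. So the absolute entries of each summand in (8) total at most $4|S|$, and

$$
\frac1N\sum_i\rho_i(tn)\le\sqrt N\,2^{-n}+16(n+1)\xi(t).
$$

Take $n=\lceil\log_2(2Nb)\rceil$. Since $\rho_i$ is nonincreasing, $\tau_i(b)\le n\sum_{t<b}\rho_i(tn)$. Therefore

$$
\frac1N\sum_i\tau_i(b)\le n\big(1+16(n+1)(1+\log b)\,\Xi(b)\big).
$$

Finally, choosing $u$ with independent random signs shows that $\Xi(b)\ge\xi(0)\ge1-1/N\ge1/2$. ∎

## C Appendix: Omitted Proofs

### C.1 Proof of Lemma 2.2

(a) The triangle inequality gives $z_i\le\tau_i(\infty)$. Because $W^{t+1}-J=(W^t-J)W$, the function $\rho_i$ is nonincreasing, which gives $\tau_i(jb)\le j\tau_i(b)$. Also $\rho_i(t)\le\min\{2,\sqrt N\sigma^t\}$. Splitting the sum at $t=\lceil\log\sqrt N/(1-\sigma)\rceil$ gives the last bound.

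(b) We use an analyticity argument in the spirit of Stein (1970). Fix $i$, $t$ and $u$ with $\|u\|_\infty\le1$, and consider the polynomial

$$
f(\zeta)=e_i^\top\big(W+\zeta(I-W)\big)^{t+1}u .
$$

For real $\zeta\in[-1,1]$, laziness makes $W+\zeta(I-W)$ stochastic, so $|f(\zeta)|\le1$. For complex $|\zeta|\le1$, this matrix is normal with eigenvalues $\lambda+\zeta(1-\lambda)$, where $\lambda\in[0,1]$. Hence $|f(\zeta)|\le\sqrt N$ on the unit disc, and all coefficients of $f$ are at most $\sqrt N$ in modulus.

The truncation of $f$ at degree $n=\lceil\log_2N\rceil$ is therefore bounded by 2 on $[-\frac12,\frac12]$. Bernstein's inequality for polynomials gives $|f'(0)|\le4n$. Since $f'(0)=(t+1)e_i^\top(I-W)W^tu$, we obtain

$$
\|(I-W)W^t\|_\infty\le\min\Big\{\frac{4n}{t+1},\ \sqrt N\sigma^t\Big\},
$$

where the second bound is spectral. Split the sum over $t$ at $\lceil(1-\sigma)^{-1}\log(\sqrt N/(1-\sigma))\rceil$. The tail is at most one, so the whole sum is at most $\Lambda$. The identity $W^t-J=Z(I-W)W^t$ now gives $\tau_i(\infty)\le\Lambda z_i$. ∎

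### C.2 Proof of Lemma 3.1

Unrolling (3) from zero gives

$$
(I-J)\mathbf Q_k(x)=\alpha\sum_{j<k}\mathbb 1\{x_j=x\}(W^{k-1-j}-J)\big(\mathbf r(o_j)+\gamma\mathbf V_j(s_j')-\mathbf Q_j(x)\big).
$$

Since $(W^t-J)\mathbf 1=0$, we may subtract $\max_aQ_j^{\rm avg}(s_j',a)\mathbf 1$ from $\mathbf V_j(s_j')$, and $Q_j^{\rm avg}(x)\mathbf 1$ from $\mathbf Q_j(x)$. Both differences have sup norm at most $\max_lD_l$. Hence

$$
D_i\le U_i+2B_i\max_lD_l .
$$

Maximizing over $i$ gives $\max_lD_l\le2\max_lU_l$. Substituting this back proves the lemma. ∎

### C.3 Proof of Theorem 3.2

Fix $i$, $k$ and $x$, and let the functions $f_j$ satisfy $|f_j|\le\rho_i(k-1-j)$. Consider the centered sum in Lemma B.1. The terms with $k-1-j<m$ contribute at most $2\tau_i(m)$. For the remaining terms, the lemma applies with $\bar b=\tau_i(m)/m$, because $\rho_i$ is nonincreasing. With probability at least $1-2me^{-L}$, the centered sum is thus bounded in absolute value by

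$$
2\tau_i(m)+\sqrt{3Ld_{\max}\tau_i(m)\tau_i(\infty)}+4L\tau_i(m)\le\frac{d_{\max}\tau_i(\infty)}\kappa+7\kappa L\tau_i(m).
$$

We use this for two choices of $f_j$.

- For $f_j(s')=e_i^\top(W^{k-1-j}-J)\mathbf r(x,s')$, the centering term is $d(x)e_i^\top Z(I-W^k)\bar{\mathbf r}(x)$, where $\bar{\mathbf r}(x)$ is the vector of mean rewards. Its absolute value is at most $2d_{\max}z_i$.
- For $f_j\equiv\rho_i(k-1-j)$, the centering term is at most $d_{\max}\tau_i(\infty)$.

A union bound over $i$, $k$, $x$ and the two choices has failure probability at most $4NmT|\mathcal S||\mathcal A|e^{-L}\le\delta/2$. On the good event, $U_i\le E_i$ and $B_i\le2\kappa E_i$, where

$$
E_i=\alpha\Big(2d_{\max}z_i+\frac{d_{\max}\tau_i(\infty)}\kappa+7\kappa L\tau_i(m)\Big).
$$

Subadditivity of $\langle\cdot\rangle$ gives $\max_iE_i\le\langle E\rangle\le\alpha G_\kappa/2\le1/(8\kappa)$. Hence $B_i\le1/4$, and Lemma 3.1 gives

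$$
D_i\le E_i\big(1+8\kappa\max_lE_l\big)\le2E_i .
$$

Therefore $\langle D\rangle\le2\langle E\rangle\le\alpha G_\kappa$. ∎

### C.4 Proof of Lemma 3.3

Let $\bar D=\frac1N\sum_iD_i$. Since $W$ is doubly stochastic, $Q_k^{\rm avg}$ changes only at $x_k$, where its target is $r^{\rm avg}(o_k)+\frac\gamma N\sum_iV_k^i(s_k')$. This differs from the target of $Q_k^c$ by at most $\gamma(\bar D+\|Q_k^{\rm avg}-Q_k^c\|_\infty)$.

Suppose that $\|Q_k^{\rm avg}-Q_k^c\|_\infty\le\gamma H\bar D$, which holds at $k=0$. Since $1+\gamma H=H$, the two targets then differ by at most $\gamma H\bar D$. Each update is a convex combination of the old value and the target, so the bound holds at time $k+1$. ∎

## D Appendix: i.i.d. observation model

### D.1 Proof of Proposition 3.4

The variance bound below is a form of the total-variance argument of Azar et al. (2013) and Li et al. (2024). A quadratic certificate, a fixed envelope and concentration along the visits to each pair are also the ingredients of Peng (2026).

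*Step 1: a variance bound.* Let $v(x)$ be the variance of $r^{\rm avg}(x,s')+\gamma V^*(s')$ under $P(\cdot\mid x)$, and put $Y=H-V^*\in[0,2H]$. For $x=(s,a)$, the variable $1-r^{\rm avg}(x,s')+\gamma Y(s')$ has variance $v(x)$ and mean $H-Q^*(x)\ge Y(s)$. Its square is at most $\gamma Y(s')^2+8\gamma H+4\le\gamma Y(s')^2+8H$. Hence

$$
v(x)\le\gamma P(Y^2)(x)-Y(s)^2+8H.
$$

The function $\Phi=12H^2-Y^2$ takes values in $[8H^2,12H^2]$ and therefore satisfies

$$
\Phi(s)-\gamma P\Phi(s,a)\ge v(s,a)+4H\qquad\text{for all }(s,a).\tag{9}
$$

*Step 2: concentration.* Define tables $\zeta_k$ and $\phi_k$ that start from zero and change only at $x_k$:

$$
\begin{aligned}
\zeta_{k+1}(x_k)&=(1-\alpha)\zeta_k(x_k)+\alpha\big(r^{\rm avg}(o_k)+\gamma V^*(s_k')-Q^*(x_k)\big),\\
\phi_{k+1}(x_k)&=(1-\alpha)\phi_k(x_k)+\alpha\big(\Phi(s_k')-P\Phi(x_k)\big).
\end{aligned}
$$

By (P1), after any fixed number of visits to $x$, each is a weighted sum of centered i.i.d. variables. The weights are at most $\alpha$, and their squares sum to at most $\alpha$. Apply Bernstein's inequality to $\zeta$ and Hoeffding's inequality to $\phi$, with a union bound over $x$ and the number of visits. Except with probability $4T|\mathcal S||\mathcal A|e^{-L}$, for all $k\le T$ and all $x$,

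$$
|\zeta_k(x)|\le\sqrt{2\alpha Lv(x)}+\tfrac43\alpha LH,\qquad|\phi_k(x)|\le H^2\sqrt{8\alpha L}\le\sqrt2H .
$$

Let $\theta=\sqrt{\alpha L/H}$, so that $\theta H\le1/2$. The first bound is at most $\theta(v(x)+\frac12H+\frac23H)$. Together with (9), this gives

$$
|\zeta_k(s,a)|+\theta|\phi_k(s,a)|\le\theta\big(\Phi(s)-\gamma P\Phi(s,a)\big).\tag{10}
$$

*Step 3: induction.* We claim that for all $k\le T$ and all $x$,

$$
|Q_k^c(x)-Q^*(x)-\zeta_k(x)|\le\gamma\theta\big(P\Phi(x)+\phi_k(x)\big)+y_k(x).\tag{11}
$$

This holds at $k=0$. If it holds at time $k$, then (10) gives

$$
|Q_k^c(s,a)-Q^*(s,a)|\le\theta\Phi(s)+\|y_k\|_\infty\qquad\text{for all }(s,a).\tag{12}
$$

The same bound then holds for $|\max_aQ_k^c(s,a)-V^*(s)|$. At $x=x_k$, the left side of (11) at time $k+1$ is therefore at most

$$
(1-\alpha)\big[\gamma\theta(P\Phi(x)+\phi_k(x))+y_k(x)\big]+\alpha\gamma\big[\theta\Phi(s_k')+\|y_k\|_\infty\big].
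$$

This equals the right side of (11) at time $k+1$. No other entry changes, so the induction is complete.

Now combine (12) with $\theta\Phi\le12\sqrt{\alpha LH^3}$ and Lemma B.2. The total failure probability is at most $6mT|\mathcal S||\mathcal A|e^{-L}\le\delta/2$. ∎

### D.2 Proof of Theorem 3.5

For zero initialization, (4) and Lemma 3.3 bound the error by $\langle D\rangle+\|Q_k^c-Q^*\|_\infty$. Theorem 3.2 and Proposition 3.4 then give (5), even with $\Theta_k$ in place of $2\Theta_k$. The condition $\alpha\le w$ has not been used.

Now let $\alpha\le w$, so that $W-\alpha I$ is nonnegative with row sums $1-\alpha$. Compare a run from arbitrary initial tables with the zero-initialized run on the same observations. By induction in (3), their entries at $x$ differ by at most $y_k(x)$ for every agent. The event in Proposition 3.4 includes that of Lemma B.2, so this adds at most $\Theta_k$.

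A similar induction gives $\|Q_k^i\|_\infty\le H$. The error is thus always at most $2H$, which gives the bound in expectation. ∎

### D.3 Proof of Corollary 3.6

Let $\epsilon\le1/\kappa$. The step-size (6) satisfies $\alpha\le1/(4H^2L)$ and $\alpha G_\kappa\le\epsilon/4\le1/(4\kappa)$. The last two terms of (5) are at most $\epsilon/2$ and $\epsilon/4$. The first is at most $\epsilon/4$ at $k=T$ when

$$
T\ge\frac{4H}{d_{\min}}\left(\frac{576H^3L}{\epsilon^2}+\frac{4G_\kappa}\epsilon+6mL\right)\log\frac{16H}\epsilon .\tag{13}
$$

For $m=1$ we have $\kappa L\Gamma(1)\le4HL/\epsilon$, so this part of $G_\kappa$ is absorbed by the first term of (13). The rest of $G_\kappa$ is at most $6d_{\max}\Gamma(\infty)$ when $\kappa=1$. By Lemma 2.2(b), it is at most $6d_{\max}\Gamma_*$ when $W$ is lazy and $\kappa=\Lambda$. ∎

### D.4 Proof of Theorem 3.7

One reward function will force $\alpha T$ to be large, and another will force $\alpha$ to be small.

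**Lemma D.1.** Let $\gamma\ge1/2$. Suppose that a pair $x^\circ=(s^\circ,a^\circ)$ satisfies $P(s^\circ\mid x^\circ)=1$ and $\mathbb P(x_k=x^\circ)=d_{\min}$ for all $k$. Then every $\epsilon$-accurate pair satisfies

$$
T\ge\frac{H}{2\alpha d_{\min}}\log\frac H\epsilon .\tag{14}
$$

*Proof.* Give every agent reward one at $x^\circ$ and zero elsewhere, so that $Q^*(x^\circ)=H$. All agents have the same table, and by induction its largest entry is at $x^\circ$. After $n$ visits to $x^\circ$, the error there is $H(1-\alpha/H)^n$. Jensen's inequality and $\alpha/H\le1/2$ give

$$
\epsilon\ge H(1-\alpha/H)^{d_{\min}T}\ge He^{-2\alpha d_{\min}T/H}.\qquad∎
$$

*Proof of the theorem.* Put $\eta=\alpha d_{\max}$. The lemma applies, and since $H/\epsilon\ge16$ it gives $\eta T\ge H$.

Let $M=W-\eta I$. This matrix is nonnegative, with row and column sums $1-\eta$. Let $R=\eta(I-M)^{-1}(I-J)$. Write $\omega_i$ for the $\ell_1$ norm of row $i$ of $R$, and $u^{(i)}$ for the sign vector of that row.

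Label $N$ actions of probability $d_{\max}$ by $1,\dots,N$. Give action $a\le N$ the reward vector $\frac12(I-J)u^{(a)}$, and give all other actions reward zero. These rewards are bounded by one and average to zero, so $Q^*=0$.

Let $q_k(a)=\mathbb E\mathbf Q_k(a)$ and $v_k=\mathbb E\mathbf V_k$. The action at time $k$ is independent of the current tables. For $a\le N$, taking expectations in (3) and unrolling gives

$$
q_k(a)=\tfrac12R(I-M^k)u^{(a)}+\gamma\eta\sum_{j<k}M^{k-1-j}v_j .
$$

We have $(Ru^{(i)})_i=\omega_i$, $|(RM^ku^{(i)})_i|\le(1-\eta)^k\omega_i$, and $(v_k)_i\ge(q_k(i))_i$. Hence, entrywise,

$$
v_k\ge\tfrac12\big(1-(1-\eta)^k\big)\omega+\gamma\eta\sum_{j<k}M^{k-1-j}v_j .\tag{15}
$$

By induction $v_k\ge0$. Since $\eta T\ge1$, it follows that $\epsilon\ge\max_i(v_T)_i\ge\frac14\max_i\omega_i$.

Next, average (15) over the agents, with bars denoting averages:

$$
\bar v_k\ge\eta\sum_{j<k}(1-\eta)^{k-1-j}\big(\tfrac12\bar\omega+\gamma\bar v_j\big).
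$$

The corresponding equality is solved by $\frac12H\bar\omega(1-(1-\eta/H)^k)$, which is thus a lower bound on $\bar v_k$. Since $\eta T\ge H$, we get $\epsilon\ge\bar v_T\ge\frac14H\bar\omega$. Altogether, $\langle\omega\rangle\le8\epsilon$ and $\max_i\omega_i\le1/2$.

The resolvent identity $\eta Z=R(I+\eta Z)$ gives $\eta z_i\le\omega_i(1+\eta\max_jz_j)$. Maximizing over $i$ shows that $\eta\max_jz_j\le1$, and so $\eta z_i\le2\omega_i$. Therefore $\alpha d_{\max}\Gamma_*\le16\epsilon$. Substituting this into (14) proves the theorem. ∎

## E Appendix: Markovian observation model

### E.1 Proof of Theorem 4.1

Property (P1) follows from the strong Markov property. After $\ell t_{\rm mix}$ steps, the chain is within total variation distance $2^{-\ell}$ of $d$ from any start (Levin and Peres, 2017, Section 4.5). Conditioning on $\mathcal F_{j-m+1}$ and $x_{j-m+1}$ therefore gives (P2) for the stated $m$. All the upper-bound proofs above now apply, and $G_1\le6d_{\max}\Gamma(\infty)+14L\Gamma(m)$. ∎

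### E.2 Proof of Corollary 4.2

Use (6) with $\kappa=1$. Condition (13) and the bound $\Gamma(m)\le\lceil m/t_{\rm mix}\rceil\Gamma(t_{\rm mix})$ give (7).

For the last assertion we use Theorem 3.1 of Peng (2026), which reads as follows. For $u\in(0,1]$, let

$$
L_T(u)=\log\frac{64|\mathcal S||\mathcal A|H(T+1)}{\delta u\,d_{\min}},\qquad\eta(u)=\frac{u^2}{4096H^3L_T(u)} .
$$

Suppose that the rewards lie in $[0,1]$ and the state-action chain is irreducible. Then zero-initialized Q-learning with step-size $\eta(u)$ has error at most $u$ at time $T$, with probability at least $1-\delta$, provided that

$$
T\ge C\Big(\frac{H^4L_T(u)}{d_{\min}u^2}+\mathfrak h_\star\Big)L_T(u).
$$

Here $\mathfrak h_\star$ is the largest expected hitting time of the reversed chain. Section 3.2 of that paper shows that $\mathfrak h_\star\le Ct_{\rm mix}\log(2/d_{\min})/d_{\min}$.

Take $\alpha=\min\{\eta(\epsilon/2),\epsilon/(4G_1)\}$. The function $\eta$ is continuous and increasing, with $\eta(u)\le u^2$. Hence $\alpha=\eta(u)$ for some $u\in[\sqrt\alpha,\epsilon/2]$. Peng's theorem gives $\|Q_T^c-Q^*\|_\infty\le\epsilon/2$ after

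$$
\tilde{\mathcal O}\Big(\frac{H}{\alpha d_{\min}}+\frac{t_{\rm mix}}{d_{\min}}\Big)
$$

samples. Theorem 3.2 and Lemma 3.3 give $\max_i\|Q_T^i-Q_T^c\|_\infty\le\epsilon/4$. Substituting the value of $\alpha$ and rescaling $\delta$ finishes the proof. ∎

### E.3 Proof of Theorem 4.3

*Step 1: the chain.* The actions are $0$, $+$ and $-$. In every state they are chosen with probabilities $p_0$, $(1-p_0)/2$ and $(1-p_0)/2$. At each time, an independent coin shows heads with probability $1/(4b)$. If the action is not $0$ and the coin shows heads, the state is redrawn uniformly. Otherwise the state does not change.

The stationary state distribution is uniform, which gives the stated $d_{\min}$ and $d_{\max}$. At each time after the first, a redraw occurs independently with probability at least $1/(6b)$. Hence $t_{\rm mix}\le1+9b\le10b$.

Lemma D.1 applies to $x^\circ=(1,0)$. So (14) holds, and in particular

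$$
T\ge3Hn/\alpha .\tag{16}
$$

Put $\ell=\min\{b,\lceil1/\alpha\rceil\}$. Then $\alpha\ell\le2$ and $T\ge2\ell$.

*Step 2: the disagreement.* For $u$ with $\|u\|_\infty\le1$, give the actions $\pm$ the reward vectors $\pm\frac12(I-J)u$, and give action $0$ reward zero. Then $Q^*=0$.

Let $\chi_k=\mathbb 1\{a_k\ne0\}$, and let $\mathcal H$ be the $\sigma$-field generated by the whole sequence $(s_k,\chi_k)_{k\ge0}$. Given $\mathcal H$, the signs of the nonzero actions are independent and uniform. Define

$$
h_k(s)=\tfrac\alpha2\chi_k\mathbb 1\{s_k=s\},\qquad q_k(s,\pm)=\mathbb E[\mathbf Q_k(s,\pm)\mid\mathcal H],
$$

with $h_k=0$ for $k<0$. From (3),

$$
q_{k+1}(s,\pm)=(W-h_k(s)I)q_k(s,\pm)+h_k(s)\Big(\pm\tfrac12(I-J)u+\gamma\mathbb E[\mathbf V_k(s_{k+1})\mid\mathcal H]\Big).\tag{17}
$$

The half-difference $\nu_k(s)=\frac12(q_k(s,+)-q_k(s,-))$ therefore equals $\frac12c_k(s;W)(I-J)u$. Here the polynomials $c_k(s;\lambda)$ are defined by $c_0=0$ and

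$$
c_{k+1}=c_k\lambda+(1-c_k)h_k(s).
$$

Let $\lambda\in[0,1]$. By induction, $0\le c_k\le\max\{\lambda,1/2\}$. We claim that

$$
c_{k+1}\ge\lambda\min\{c_k,1/2\}+h_k(s)/2 .
$$

This is immediate if $c_k\le1/2$. If $c_k>1/2$, then $\lambda>1/2\ge h_k(s)$, and the claim follows from $c_{k+1}=h_k(s)+(\lambda-h_k(s))c_k$.

Iterate this inequality $\ell$ times. The successive lower bounds never exceed $\alpha\ell/4\le1/2$, so

$$
c_k(s;\lambda)\ge\frac12\sum_{t<\ell}\lambda^th_{k-1-t}(s).\tag{18}
$$

*Step 3: the worst agent.* Take $u\perp\mathbf 1$ to be an eigenvector for $\sigma$ with $\|u\|_\infty=1$. For $t<\ell$, the event $\{\chi_{T-1-t}=1,\ s_{T-1-t}=s_T\}$ has probability at least $\frac23(1-\frac\ell{4b})\ge\frac13$. Since $\mathbb E\|\nu_T(s_T)\|_\infty\le\epsilon$, inequality (18) gives

$$
\alpha\sum_{t<\ell}\sigma^t\le24\epsilon .\tag{19}
$$

*Step 4: the amplified average.* Now take $u$ attaining $\Xi(\ell)$, and let $\psi(t)=u^\top(W^t-J)u/N\ge0$. By (18) and the spectral theorem,

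$$
\frac1N\|\nu_k(s)\|_1\ge\frac1Nu^\top\nu_k(s)\ge g_k(s):=\frac14\sum_{t<\ell}\psi(t)h_{k-1-t}(s).
$$

Entrywise, we also have

$$
\mathbb E[\mathbf V_k(s)\mid\mathcal H]\ge\max\{q_k(s,+),q_k(s,-)\}=\tfrac12\big(q_k(s,+)+q_k(s,-)\big)+|\nu_k(s)| .
$$

Average (17) over the agents and the two signs. By induction, the average of $q_k(s,\pm)$ is at least $\mu_k(s)\ge0$, where $\mu_0=0$ and

$$
\mu_{k+1}(s)=(1-h_k(s))\mu_k(s)+\gamma h_k(s)\big(\mu_k(s_{k+1})+g_k(s_{k+1})\big).
$$

Thus $\mathbb E\max_s\mu_T(s)\le\epsilon$.

Discarding the first observation can only decrease $g$ and $\mu$, because the recursion is monotone and nonnegative. By stationarity, $\mathbb E\max_s\mu_k(s)$ is therefore nondecreasing in $k$. In particular, it is at most $\epsilon$ for every $k\le T$.

Put $F_k=\gamma\chi_kg_k(s_{k+1})$. Since $s_{k+1}=s_k$ whenever $\chi_k=0$,

$$
\mu_{k+1}(s_k)-\mu_k(s_k)=\frac\alpha2\Big[\gamma\big(\mu_k(s_{k+1})-\mu_k(s_k)\big)-\frac{\chi_k\mu_k(s_k)}H+F_k\Big].\tag{20}
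$$

If $s_{k+1}=s_k$, this increment is at most $F_k/2$. If $s_{k+1}\ne s_k$, the entry at $s_{k+1}$ is unchanged. In both cases, $\mu_k(s_{k+1})\ge\mu_{k+1}(s_{k+1})-F_k/2$. Telescoping gives

$$
\sum_{k<T}\big(\mu_k(s_{k+1})-\mu_k(s_k)\big)\ge-\frac12\sum_{k<T}F_k .
$$

Summing (20) over $k<T$, we obtain

$$
\sum_s\mu_T(s)\ge\frac\alpha2\sum_{k<T}\Big(\frac{F_k}2-\frac{\mu_k(s_k)}H\Big).
$$

The expectation of the left side is at most $n\epsilon$, which is at most $\alpha T\epsilon/(3H)$ by (16). Hence $\sum_{k<T}\mathbb EF_k\le4T\epsilon/H$.

For $k\ge\ell$ and $t<\ell$, the event $\{\chi_k=\chi_{k-1-t}=1,\ s_{k-1-t}=s_{k+1}\}$ has probability at least $\frac49(1-\frac{\ell+1}{4b})\ge\frac29$. Since $\gamma\ge1/2$, this gives $\mathbb EF_k\ge\alpha\Xi(\ell)/72$. At least half of the indices $k<T$ satisfy $k\ge\ell$, so

$$
\alpha H\,\Xi(\ell)\le576\epsilon .\tag{21}
$$

*Step 5: from $\ell$ to $b$.* Suppose that $\ell<b$. Then $\ell\ge1/\alpha$, and (19) gives $\sigma^\ell\le\frac1\ell\sum_{t<\ell}\sigma^t\le24\epsilon\le\frac12$. Consequently $\sum_{t<b}\lambda^t\le2\sum_{t<\ell}\lambda^t$ for every $\lambda\in[0,\sigma]$, and so $\Xi(b)\le2\Xi(\ell)$. These two inequalities also hold trivially when $\ell=b$. By (19) and (21),

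$$
\alpha\Big(H\,\Xi(b)+\sum_{t<b}\sigma^t\Big)\le1200\epsilon .
$$

Lemma B.3 now gives $\alpha\Gamma(b)\le C\epsilon\log^3(2Nb)$. Substituting this into (14) proves the theorem. ∎
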